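\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem*{alg}{Newton's Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\lab}[1]{$\langle\mathrm{#1}\rangle$}

\title{Exact Weight Conditions for Consistency of\\ Newton's Estimate of a Mixing Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's recursive estimate of a mixing distribution is known to be consistent when its weights satisfy $\sum w_n=\infty$ and $\sum w_n^2<\infty$. We replace square summability by conditions that are necessary as well as sufficient. For a finite mixture with an arbitrary kernel, we characterize all weight sequences that give almost sure convergence, and all that give convergence in probability. For a compact parameter space, under the usual moment condition on likelihood ratios, we show that nonincreasing weights give almost sure convergence to an identifiable, nondegenerate target if and only if $\sum w_n=\infty$ and $w_n\log n\to0$. For regular weights that decay slowly, and under a mild approximation condition, the almost sure upper envelope of the Kullback--Leibler error has exact order $w_n\log n$. The model may be misspecified throughout.
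\end{abstract}

\section{Introduction}

This paper asks which weight sequences make Newton's recursive estimate \cite{nqz,newton} of a mixing distribution consistent.

The estimate is a stochastic approximation (SA) in the sense of Robbins and Monro \cite{rm}, and its theory has inherited their conditions $\sum w_n=\infty$ and $\sum w_n^2<\infty$. The second condition serves to average out the noise. In Section~\ref{S:sa} we introduce a counting condition on the weights and show that it holds exactly when bounded, nondegenerate noise is averaged out.

Section~\ref{S:newton} concerns mixtures
\begin{equation}\label{E:mix}
\Pi_\ph(x)=\int_\Theta p(x|\theta)\,\ph(d\theta),
\end{equation}
with a known kernel $p$ and an unknown mixing distribution. Martin and Ghosh \cite{mg} proved that, for finite $\Theta$, Newton's estimate is strongly consistent under the Robbins--Monro conditions. Later work admits compact $\Theta$, misspecified models and less regular kernels \cite{tmg,mt,martin12,dm}. All of these results assume square summability, and none has a converse.

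We prove three results. Theorem~\ref{T:finite} turns the theorem of \cite{mg} into an equivalence that covers every weight sequence. Theorem~\ref{T:compact} treats compact $\Theta$. It weakens the weight condition of Martin and Tokdar \cite{mt}, and shows that for nonincreasing weights the exact requirement is
\begin{equation}\label{E:exact}
\sum_n w_n=\infty\qquad\text{and}\qquad w_n\log n\to0 .
\end{equation}
So the threshold for a nonparametric mixture is the same as for a mixture of two components. Theorem~\ref{T:rate} shows that, for slowly decaying weights, $w_n\log n$ is also the order of the largest recurring errors.

The compact case needs a different argument from the existing ones. These use a Kullback--Leibler (KL) divergence as an almost supermartingale with total error of order $\sum w_n^2$, which may now be infinite. We measure the divergence from a moving reference distribution, a device introduced for the subgradient method by Zamani and Glineur \cite{zg} and carried over to stochastic mirror descent by Liu and Zhou \cite{lz}.

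Section~\ref{S:disc} states what remains open. Proofs are in the Appendix.

\section{Stochastic Approximation}\label{S:sa}

\subsection{Conditions on the Weights}

The weights $w_n\in(0,1)$ are deterministic, and $W_n=w_1+\cdots+w_n$. We keep the labels of \cite{mg} for the classical conditions:
\begin{itemize}
\item[\lab{N2}] $\sum_n w_n=\infty$.
\item[\lab{GT1}] $\sum_n w_n^2<\infty$.
\end{itemize}
Under N2, divide the indices into blocks $I_j=\{i:j-1<W_i\le j\}$, $j\ge1$, and put $n_j=\max I_j$ and $n_0=0$. Each block is finite and nonempty. Its total weight is less than 2, and tends to 1 if $w_n\to0$. Let
\[
N_j(\eps)=\min\Bigl\{|A|:A\subset I_j,\ \sum_{i\in A}w_i\ge\eps\Bigr\},\qquad\min\emptyset=\infty .
\]
This is the least number of observations in block $j$ that together carry weight $\eps$. Our conditions are:
\begin{itemize}
\item[\lab{W1}] $\sum_j2^{-N_j(\eps)}<\infty$ for every $\eps>0$.
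\item[\lab{W2}] $\sum_n w_n^2\,1\{w_n\log n>\delta\}<\infty$ for every $\delta>0$.
\end{itemize}
Each implies $w_n\to0$. Clearly W2 follows from GT1, and also from $w_n\log n\to0$.

\begin{prop}\label{P:weights}
Assume \textup{N2}. Then \textup{W2} implies \textup{W1}. For nonincreasing weights, both are equivalent to $w_n\log n\to0$.
\end{prop}

It is known that finite-dimensional SA can do without GT1. For bounded noise, the usual approximation by a differential equation is valid if $\sum_ne^{-c/w_n}<\infty$ for every $c>0$; see \cite{benaim,ky}, and see \cite{nguyen} for noise with finitely many moments. That condition is not necessary for W1.

\begin{ex}
Let block $j$ consist of the weight $b_j=1/\log\log(j+16)$ followed by $j$ weights equal to $(1-b_j)/j$. Then $N_j(\eps)\ge(\eps-b_j)j$, so W1 holds. However, $w_n\log n$ is unbounded and $\sum_ne^{-c/w_n}=\infty$ for every $c$.
\end{ex}

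\subsection{A Theorem on the Noise}

Let $\{\xi_i\}$ be martingale differences for a filtration $\{\F_i\}$, with $|\xi_i|\le b$. Define
\[
S_j=\sum_{i\in I_j}w_i\xi_i,\qquad
\omega_j=\max_{J}\Bigl|\sum_{i\in J}w_i\xi_i\Bigr|,
\]
where $J$ ranges over the intervals contained in $I_j$. For rates we use one more condition:
\begin{itemize}
\item[\lab{W3}] $\{w_n\}$ is regularly varying with index $-\gamma$, $0\le\gamma<1/2$, and $w_n\log n\to0$.
\end{itemize}

\begin{thm}\label{T:noise}
Assume \textup{N2}. In \textup{(b)} and \textup{(c)} assume also that $\E(\xi_i^2|\F_{i-1})\ge\sigma^2$ for all $i$ and a constant $\sigma>0$.
\begin{itemize}
\item[\textup{(a)}] If \textup{W1} holds, then $\omega_j\to0$ a.s.
\item[\textup{(b)}] If \textup{W1} fails, then $\limsup_jS_j>0$ a.s.
\item[\textup{(c)}] If \textup{W3} holds, then $\limsup_jS_j/(w_{n_j}\log n_j)^{1/2}>0$ a.s.
\end{itemize}
\end{thm}

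This is related to the strong law for weighted averages \cite{jop}. The reduction to blocks follows Prokhorov \cite{prok}, and the separate treatment of the largest weights follows Montgomery-Smith \cite{ms}.

\section{Newton's Recursive Estimate}\label{S:newton}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with law $P$, which need not be of the form \eqref{E:mix}, and let $\F_n=\sigma(X_1,\ldots,X_n)$. Throughout, $\Theta$ is a compact metric space, possibly finite, and the kernel $p(x|\theta)$ is measurable in $x$ and continuous in $\theta$. Mixing distributions are probability measures on $\Theta$, and their convergence is weak convergence.

\begin{alg}
Start from a distribution $f_0$ with support $\Theta$ such that $\Pi_{f_0}(X)>0$ a.s. For $n\ge1$ set
\begin{equation}\label{E:newton}
f_n(d\theta)=\Bigl\{1-w_n+w_n\frac{p(X_n|\theta)}{\Pi_{f_{n-1}}(X_n)}\Bigr\}f_{n-1}(d\theta).
\end{equation}
\end{alg}

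We always assume one of the following:
\begin{itemize}
\item[\lab{N1}] $\Theta$ is finite.
\item[\lab{MT}] $p(X|\theta)>0$ a.s.\ for each $\theta$, and $B=\sup_{\theta,\theta'}\E\{p(X|\theta)/p(X|\theta')\}^2<\infty$.
\end{itemize}
In either case $\ph\mapsto\E\log\{\Pi_{f_0}(X)/\Pi_\ph(X)\}$ has a minimizer $f$ (Lemma~\ref{L:basic}). We measure error by the convex functional
\[
R(\ph)=\E\log\{\Pi_f(X)/\Pi_\ph(X)\}\ge0 .
\]
Write $K$ for the KL divergence. If $P$ has a density $m$ with $K(m,\Pi_f)<\infty$, then $R(\ph)=K(m,\Pi_\ph)-\min_gK(m,\Pi_g)$. In a correctly specified model the true mixing distribution is a minimizer, and it is the only one if the model is identifiable. When the minimizer is unique, $R(f_n)\to0$ is equivalent to $f_n\to f$. Our converses use:
\begin{itemize}
\item[\lab{ND}] The minimizer $f$ is unique and is not a point mass.
\end{itemize}

\subsection{Review of Convergence Results}

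Ghosh and Tokdar \cite{gt} proved consistency for finite $\Theta$ and kernels bounded away from $0$ and $\infty$. Martin and Ghosh \cite[Theorem 3.4]{mg} removed the bounds.

\begin{thm}[\cite{mg}]\label{T:mg}
Suppose the model is correctly specified and identifiable, and the kernel is positive almost everywhere. Under \textup{N1}, \textup{N2} and \textup{GT1}, $f_n\to f$ a.s.
\end{thm}

Martin \cite{martin12} extended this to misspecified finite mixtures. Infinite $\Theta$ was first treated in \cite{tmg}, and then under misspecification by Martin and Tokdar \cite{mt}. We quote their result in the form given in \cite{survey}.

\begin{thm}[\cite{mt}]\label{T:mt}
Suppose $P$ has a density. Under \textup{MT}, \textup{N2} and \textup{GT1}, $R(f_n)\to0$ a.s.
\end{thm}

For $w_n=(n+1)^{-\gamma}$, these theorems require $\gamma>1/2$, and the rate obtained in \cite{mt} requires $\gamma>2/3$. Dixit and Martin \cite{dm} weaken MT, for the particular weights $w_n=a/(n+1)$ with $a<2/9$.

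\subsection{Finite Mixtures}

The next theorem needs no positivity or moment condition on the kernel.

\begin{thm}\label{T:finite}
Assume \textup{N1}, with $|\Theta|\ge2$.
\begin{itemize}
\item[\textup{(a)}] If \textup{N2} and \textup{W1} hold, then $R(f_n)\to0$ a.s. If \textup{N2} holds and $w_n\to0$, then $R(f_n)\to0$ in probability.
\item[\textup{(b)}] Under \textup{ND},
\begin{align*}
f_n\to f\text{ a.s.}&\iff\text{\textup{N2} and \textup{W1} hold},\\
f_n\to f\text{ in probability}&\iff\text{\textup{N2} holds and }w_n\to0 .
\end{align*}
If \textup{N2} holds and \textup{W1} fails, then $\PP(f_n\to f)=0$.
\item[\textup{(c)}] If the minimizer $f$ is unique and is a point mass, then both kinds of convergence are equivalent to \textup{N2}.
\end{itemize}
\end{thm}

\begin{remark}
Part (a) contains Theorem~\ref{T:mg}, and parts (b) and (c) cover every identifiable finite mixture and every weight sequence. Control of the noise is not enough for (a), because every face of the simplex is invariant under \eqref{E:newton}. One must also show that the iterates leave the neighborhood of a wrong face.
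\end{remark}

\subsection{Compact Parameter Spaces}

\begin{thm}\label{T:compact}
Assume \textup{MT}.
\begin{itemize}
\item[\textup{(a)}] If \textup{N2} and \textup{W2} hold, then $R(f_n)\to0$ a.s.
\item[\textup{(b)}] Under \textup{ND}, almost sure convergence of $f_n$ to $f$ requires \textup{N2} and \textup{W1}. If \textup{N2} holds and \textup{W1} fails, then $\PP(f_n\to f)=0$.
\end{itemize}
In particular, under \textup{ND} and for nonincreasing weights, $f_n\to f$ a.s.\ if and only if \eqref{E:exact} holds.
\end{thm}

Part (a) contains Theorem~\ref{T:mt}. To state a rate, define the approximation error
\[
\alpha(t)=\inf_g\{R(g)+K(g,f_0)/t\}.
\]

\begin{thm}\label{T:rate}
Assume \textup{MT} and \textup{W3}. There is a constant $C'$ such that a.s., for all large $n$,
\[
R(f_n)\le\alpha(W_n)+C'w_n\log n .
\]
If also \textup{ND} holds and $\alpha(t)=O(t^{-1}\log t)$, then
\[
0<\limsup_{n\to\infty}\frac{R(f_n)}{w_n\log n}<\infty\qquad\text{a.s.}
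\]
\end{thm}

\begin{remark}
Two logarithms arise in the proofs. One comes from bounding the last iterate instead of an average, and the other from the Borel--Cantelli lemma. In the high-probability bounds of \cite{lz} for mirror descent with standard decreasing steps, the corresponding factors are multiplied. To reach the threshold \eqref{E:exact} they must be added. Lemma~\ref{L:moment} achieves this by using the curvature of the logarithm and the fact that one step can remove at most a fraction $w_n$ of the mass of any set.
\end{remark}

The condition on $\alpha$ holds if $K(f,f_0)<\infty$. It can also hold for singular $f$.

\begin{ex}[Normal location mixtures]
Let $p(\cdot|\theta)$ be the $N(\theta,1)$ density, $\Theta=[-M,M]$ and $f_0$ uniform. Let the data have density $\Pi_f$, where $f$ is any distribution on $\Theta$ other than a point mass. Then MT and ND hold. Cut $\Theta$ into $k$ equal cells and let $g$ spread the $f$-mass of each cell uniformly over that cell. Then $K(g,f_0)\le\log k$. Also $R(g)\le2M(\E|X|+M)/k$, since $|\partial_\theta\log p(x|\theta)|\le|x|+M$. Taking $k=\lceil t\rceil$ gives $\alpha(t)=O(t^{-1}\log t)$.

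Thus the weights $(n+1)^{-\gamma}$ give strong consistency for every $\gamma\in(0,1]$. For $\gamma<1/2$, the upper limit of $n^\gamma K(\Pi_f,\Pi_{f_n})/\log n$ is a.s.\ positive and finite. With the weights $\{\log(n+2)\}^{-\beta}$, the probability that $f_n\to f$ is one if $\beta>1$ and zero if $0<\beta\le1$.
\end{ex}

\section{Discussion}\label{S:disc}

The question of which weights give consistency is now settled for identifiable finite mixtures. For compact $\Theta$ under MT and ND, strong consistency is settled for nonincreasing weights.

Two questions remain for infinite $\Theta$. The first concerns weights that are not monotone, for which we have shown that W2 is sufficient and W1 is necessary. We do not know whether W1 is sufficient, or whether N2 and $w_n\to0$ give convergence in probability. Our proof needs $\sum_{i\le n}w_i^2/(1+W_n-W_i)\to0$, which plays no role when $\Theta$ is finite.

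The second concerns MT. The weaker integrability condition of \cite{dm} admits kernels whose support depends on $\theta$. Theorem~\ref{T:finite} covers such kernels, but Theorem~\ref{T:compact} does not, and we have not determined their threshold.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{P:weights}}

Assume W2 and fix $\eps>0$. Put $\delta=(\eps\log2)/4$ and call $i$ heavy if $w_i\log i>\delta$, and light otherwise. Let $h_j$ be the sum of $w_i^2$ over the heavy $i\in I_j$. Suppose $j\ge2$ and $A\subset I_j$ has weight at least $\eps$. Every $i\in I_j$ satisfies $i\ge j$. So if the light part of $A$ has weight at least $\eps/2$, then $|A|\ge(\eps\log j)/(2\delta)=2\log_2j$. Otherwise the heavy part has weight at least $\eps/2$, and $|A|\ge\eps^2/(4h_j)$ by Cauchy--Schwarz. Hence $2^{-N_j(\eps)}\le j^{-2}+4h_j/\eps^2$, which is summable.

Now assume W1 and nonincreasing weights, and let $y_j=w_{n_j}$. For $\eps<1/2$ and large $j$ we have $N_j(\eps)\le\eps/y_j+1$. The sequence $2^{-\eps/y_j}$ is therefore summable. It is nonincreasing, so it is eventually below $1/j$. As $\eps$ is arbitrary, $y_j\log j\to0$, and hence $w_n\log W_n\to0$. Since $n\le W_n/w_n$,
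\[
w_n\log n\le w_n\log W_n+w_n\log(1/w_n)\to0 .
\]
This in turn implies W2. \qed

\subsection{Proof of Theorem \ref{T:noise}}

(a) Splitting a set that attains $N_j(\eps)$ into $k$ parts of nearly equal size shows that $N_j(\eps/k)\le N_j(\eps)/k+1$. So W1 gives $\sum_je^{-cN_j(\eps)}<\infty$ for all $c,\eps>0$.

Fix $\eps<1/2$. For large $j$, $N=N_j(\eps)$ is finite. The $N-1$ largest weights in $I_j$ have sum less than $\eps$. Each other weight is at most $2/N$, so their squares have sum at most $4/N$. The maximal Azuma--Hoeffding inequality, applied to these other terms, gives
\[
\PP(\omega_j>3b\eps)\le2\exp(-\eps^2N/8).
\]
The Borel--Cantelli lemma proves (a).

In the rest of the proof, $\E_j$ and $\PP_j$ are conditional on $\F_{n_{j-1}}$.

(b) Choose $\eps$ with $\sum_j2^{-N_j(\eps)}=\infty$. If $N=N_j(\eps)$ is finite, let $A$ attain it and put $\Lambda=\prod_{i\in A}(1+\xi_i/b)$. Then $0\le\Lambda\le2^N$ and $\E_j\Lambda=1$. By successive conditioning, $\E_j(\Lambda\xi_i)$ is zero for $i\in I_j\setminus A$ and at least $\sigma^2/b$ for $i\in A$. Set $\delta=\eps\sigma^2/(2b)$. Since $S_j\le2b$,
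\[
2\delta\le\E_j(\Lambda S_j)\le\delta+2b\,2^N\,\PP_j(S_j>\delta).
\]
Thus $\sum_j\PP_j(S_j>\delta)=\infty$, and L\'evy's conditional Borel--Cantelli lemma proves (b).

(c) We use the uniform convergence theorem and Karamata's theorem for regular variation \cite{bgt}. Let $y_j=w_{n_j}$. Since $nw_n\to\infty$, we have $n_{j-1}/n_j\to1$. Hence $w_i\sim y_j$ uniformly for $n_{j-1}\le i\le n_j$, and $|I_j|\sim1/y_j$. Also $j\ge W_{n_j}\ge n_j^{1/2}$ for large $j$.

Take $j$ large, $t=\frac12(y_j\log n_j)^{1/2}<1$ and $\Lambda=\prod_{i\in I_j}(1+t\xi_i/b)$. Then $\E_j\Lambda=1$ and
\[
\E_j\Lambda^2\le(1+t^2)^{2/y_j}\le n_j^{1/2}\le j .
\]
Under the law with density $\Lambda$ relative to $\PP_j$, each $\xi_i$, $i\in I_j$, has conditional mean at least $t\sigma^2/b$. Under this law, $S_j$ is therefore at least $t\sigma^2/(2b)$ plus a martingale sum of variance $O(y_j)=o(t^2)$. By Chebyshev's inequality, the event $\{S_j\ge t\sigma^2/(4b)\}$ has tilted probability at least $1/2$ for all $j$ beyond a nonrandom index. By Cauchy--Schwarz its $\PP_j$-probability is at least $1/(4j)$. L\'evy's lemma proves (c). \qed

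\subsection{Properties of the Minimizer}

Write $q_\theta=p(X|\theta)/\Pi_f(X)$ and $s_\ph=\Pi_\ph(X)/\Pi_f(X)$. Let $\|\cdot\|$ denote the total variation norm, so that a probability measure has norm 1. If $\Pi_\ph(X)>0$ a.s., define the signed measure
\[
h(\ph)(d\theta)=\Bigl\{\E\frac{p(X|\theta)}{\Pi_\ph(X)}-1\Bigr\}\ph(d\theta).
\]
Then $\E(f_n-f_{n-1}|\F_{n-1})=w_nh(f_{n-1})$. Under MT, Jensen's inequality in the numerator and in the denominator gives
\begin{equation}\label{E:B}
\E\{\Pi_g(X)/\Pi_\ph(X)\}^2\le B\qquad\text{for all }g,\ph .
\end{equation}

\begin{lem}\label{L:basic}
Assume \textup{N1} or \textup{MT}.
\begin{itemize}
\item[\textup{(i)}] $R$ is lower semicontinuous, and the set $\mathcal M$ of minimizers is nonempty and compact. For $g\in\mathcal M$, $\Pi_g(X)=\Pi_f(X)>0$ a.s.
\item[\textup{(ii)}] $\E s_\ph\le1$, and $\E|1-s_\ph|\le\min\{2R(\ph)^{1/2},\|\ph-f\|\}$. Also $\|h(\ph)\|\le2\E|1-s_\ph|$.
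\item[\textup{(iii)}] Under \textup{N1}, $R(\ph)\le K(g,\ph)$ for $g\in\mathcal M$.
\item[\textup{(iv)}] Under \textup{MT}, $R$ is continuous, $R\le\frac12\log B$, and $\inf\{R(g):K(g,f_0)<\infty\}=0$.
\end{itemize}
Consequently, if $\mathcal M=\{f\}$, then $R(f_n)\to0$ if and only if $f_n\to f$.
\end{lem}

\begin{proof}
(i) For each $x$, $\Pi_\ph(x)$ is continuous in $\ph$. Under N1, $\log(\Pi_{f_0}/\Pi_\ph)$ is bounded below by a constant, so its mean is lower semicontinuous by Fatou's lemma. Under MT it is uniformly integrable by \eqref{E:B}, so its mean is continuous. Now use compactness of the space of mixing distributions and strict convexity of $-\log$.

(ii) Minimality gives $\E\,t^{-1}\log\{1+t(s_\ph-1)\}\le0$ for $0<t\le1/2$. Letting $t\downarrow0$ gives $\E s_\ph\le1$ by monotone convergence. In particular $\E q_\theta\le1$, and so $\E|1-s_\ph|\le\|\ph-f\|$. Next,
\[
R(\ph)\ge2\E(1-s_\ph^{1/2})\ge\E(1-s_\ph^{1/2})^2,
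\]
and Cauchy--Schwarz gives $\E|1-s_\ph|\le2R(\ph)^{1/2}$. Finally,
\[
\|h(\ph)\|\le\int\E\Bigl|\frac{p(X|\theta)}{\Pi_\ph(X)}-q_\theta\Bigr|\,d\ph+\int(1-\E q_\theta)\,d\ph
=\E|1-s_\ph|+\E(1-s_\ph).
\]

(iii) Since $\E q_\theta\le1$ and $\int\E q_\theta\,dg=1$, we have $\E q_\theta=1$ on the support of $g$. The log-sum inequality gives
$-\log s_\ph\le\sum_\theta g\{\theta\}\,q_\theta\log(g\{\theta\}/\ph\{\theta\})$. Take expectations.

(iv) Continuity was shown in (i), and the bound follows from \eqref{E:B} and Jensen's inequality. Each point mass is a limit of restrictions of $f_0$ to small balls, normalized. Hence the distributions with bounded $f_0$-density are dense, which proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{T:finite}(a) and (c)}

For strictly positive $\ph$ let $V(\ph)=\min_{g\in\mathcal M}K(g,\ph)$, and put $V_n=V(f_n)$. When $\mathcal M=\{f\}$, this is the Lyapunov function of \cite{gt,mg}. By Lemma~\ref{L:basic}(iii), it suffices to prove $V_n\to0$.

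Fix $\eps>0$. If $\ph\to g\in\mathcal M$, then $V(\ph)\le K(g,\ph)\to0$. So the closure $\mathcal C$ of $\{V\ge\eps\}$ in the simplex is compact and disjoint from $\mathcal M$. For $0<\eta<1$ put
\[
\bar p(x)=\sum_\theta p(x|\theta),\qquad
Y_\eta(\ph,x)=\frac{\Pi_f(x)}{\Pi_\ph(x)+\eta\bar p(x)}-1\in[-1,1/\eta].
\]
The mean $\E Y_\eta(\ph,X)$ is continuous in $\ph$. As $\eta\downarrow0$ it increases to $\E(1/s_\ph)-1\ge R(\ph)$, which is positive, possibly infinite, on $\mathcal C$. The open sets $\{\ph:\E Y_\eta(\ph,X)>\eta\}$ thus increase and cover $\mathcal C$. Fix $\eta$ for which one of them contains $\mathcal C$.

Put $Y_n=Y_\eta(f_{n-1},X_n)$. Let $g$ attain $V_{n-1}$, and bound $V_n$ by $K(g,f_n)$. Adding $\eta\bar p(X_n)$ to the denominator in \eqref{E:newton} decreases the factor in braces. We have $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and $\Pi_g(X_n)=\Pi_f(X_n)$ a.s. Hence, once $w_n\le\eta^3/2$,
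\begin{equation}\label{E:Vstep}
V_n-V_{n-1}\le-w_nY_n+w_n^2/\eta^2\le w_n(\eta/2-Y_n)\le2w_n\quad\text{a.s.}
\end{equation}
Moreover, $\E(Y_n|\F_{n-1})>\eta$ on $\{V_{n-1}\ge\eps\}$.

\emph{Almost sure convergence.} Apply Theorem~\ref{T:noise}(a) to $\xi_n=Y_n-\E(Y_n|\F_{n-1})$. Then $\bar\omega_m=\sup\{\omega_j:n_j>m\}\to0$ a.s. The interval $(m,n]$ meets at most $W_n-W_m+2$ blocks. So if $m$ is large and $V_i\ge\eps$ for $m\le i<n$, then
\[
V_n\le V_m-(\eta/2-\bar\omega_m)(W_n-W_m)+2\bar\omega_m .
\]
By N2 and $V_n\ge0$, it follows that $V_n<\eps$ infinitely often. If $n$ is large and $V_n\ge\eps$, let $m-1$ be the last earlier index with $V_{m-1}<\eps$. Then $V_n\le\eps+2w_m+2\bar\omega_m$, and $m\to\infty$ with $n$. Hence $\limsup V_n\le\eps$ a.s.

\emph{Convergence in probability.} Fix $\lambda>0$ and let $\Psi_n=\E e^{\lambda V_n}$. This is finite because $V_n\le V_0-\sum_{i\le n}\log(1-w_i)$. For large $n$, \eqref{E:Vstep} and boundedness of $Y_n$ show that $\E\{e^{\lambda(V_n-V_{n-1})}|\F_{n-1}\}$ is at most $1-\lambda\eta w_n/4$ on $\{V_{n-1}\ge\eps\}$, and at most $1+3\lambda w_n$ everywhere. Therefore
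\[
\Psi_n\le(1-\lambda\eta w_n/4)\Psi_{n-1}+4\lambda w_ne^{\lambda\eps}.
\]
By N2, $\limsup\Psi_n\le16e^{\lambda\eps}/\eta$. So $\limsup\PP(V_n>2\eps)\le16e^{-\lambda\eps}/\eta$. Letting $\lambda\to\infty$ completes (a).

\emph{Point masses.} If $\mathcal M=\{\delta_\theta\}$, then $V_n=-\log f_n\{\theta\}$. The inequality $\log(1-w+wr)\ge w\log r$ gives, for arbitrary weights,
\[
\E(V_n|\F_{n-1})\le V_{n-1}-w_nR(f_{n-1}).
\]
So a.s.\ $V_n$ converges and $\sum w_nR(f_{n-1})<\infty$. Under N2 a subsequence of $f_n$ then tends to $\delta_\theta$, and the limit of $V_n$ is zero. If N2 fails, then $f_n\ge cf_0$ with $c=\prod_i(1-w_i)>0$, so $f_n$ stays away from $\delta_\theta$. This proves (c). \qed

\subsection{Two Lemmas for Compact $\Theta$}

In this subsection assume MT and $\bar w=\sup_nw_n<1$, which holds under W2 or W3. Put $c_0=1/(1-\bar w)$.

Fix $n$, a number $\tau\in[1,W_n]$, and a nonrandom $g$ with $K(g,f_0)<\infty$. For $0\le i\le n$ define
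\[
T_i=W_n-W_i,\qquad v_i=\frac1{\max(\tau,T_i)},\qquad\beta_i=1-v_iT_i=(1-T_i/\tau)_+ .
\]
Since $v_i\le3/(1+T_{i-1})$, comparison with integrals gives
\begin{equation}\label{E:vsum}
\sum_{i=1}^nv_iw_i\le3\log(1+W_n),\qquad\sum_{i=1}^nv_i^2w_i\le9 .
\end{equation}
The $v_i$ are nondecreasing. Following \cite{zg,lz}, define reference distributions by
\[
g_0=g,\qquad v_ig_i=v_{i-1}g_{i-1}+(v_i-v_{i-1})f_{i-1}.
\]
Then $g_i$ is $\F_{i-1}$-measurable. Set
\[
U_i=R(f_{i-1})-R(g_i)-\frac1{w_i}\int\log\frac{df_i}{df_{i-1}}\,dg_i,\qquad
U_i'=\frac{R(f_i)-R(f_{i-1})}{w_i}.
\]

\begin{lem}\label{L:path}
Almost surely,
\[
R(f_n)\le R(g)+\frac{K(g,f_0)}{W_n}+\sum_{i=1}^nv_iw_iU_i+\sum_{i=1}^n\beta_iw_iU_i' .
\]
\end{lem}

\begin{proof}
Consider
\[
\Phi_i=v_iK(g_i,f_i)+\beta_iR(f_i)+v_iT_iR(g_i).
\]
All terms are finite, because each $df_i/df_{i-1}$ is a positive continuous function on $\Theta$. We have $\Phi_0=R(g)+K(g,f_0)/W_n$ and $\Phi_n\ge R(f_n)$. From the definitions and $T_i+w_i=T_{i-1}$,
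\[
\Phi_i-v_iw_iU_i-\beta_iw_iU_i'
=v_iK(g_i,f_{i-1})+(1-v_iT_{i-1})R(f_{i-1})+v_iT_{i-1}R(g_i).
\]
Convexity gives
\begin{align*}
v_iK(g_i,f_{i-1})&\le v_{i-1}K(g_{i-1},f_{i-1}),\\
v_iR(g_i)&\le v_{i-1}R(g_{i-1})+(v_i-v_{i-1})R(f_{i-1}).
\end{align*}
Hence $\Phi_i-v_iw_iU_i-\beta_iw_iU_i'\le\Phi_{i-1}$. Sum over $i$.
\end{proof}

\begin{lem}\label{L:moment}
Let $\lambda_0=\min(1/2,1/c_0,1/B)$. There is a constant $C$, depending only on $B$ and $\bar w$, such that for $0<\lambda\le\lambda_0$,
\begin{align}
\E(e^{\lambda U_i}|\F_{i-1})&\le\exp\{C\lambda(w_i+e^{-1/(2\lambda)})\},\label{E:mgf1}\\
\E(e^{\lambda U_i'}|\F_{i-1})&\le\exp(C\lambda w_i).\label{E:mgf2}
\end{align}
Both $U_i$ and $U_i'$ have conditional mean at most $Cw_i$ and conditional second moment at most $C$. Also $U_i'\le c_0$.
\end{lem}

\begin{proof}
Condition on $\F_{i-1}$, and write $w=w_i$, $\ph=f_{i-1}$, $X=X_i$ and $r_\theta(x)=p(x|\theta)/\Pi_\ph(x)$.

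Let $z\ge0$ have finite mean $\bar z$ under a probability measure $\pi$, and put
\[
D=w^{-1}\int\log\{1+w(z-1)\}\,d\pi .
\]
From $y/(1+y)\le\log(1+y)\le y$ we get
\begin{equation}\label{E:D}
-c_0\le D\le\bar z-1\le D+c_0w\int(z-1)^2\,d\pi .
\end{equation}
The map $y\mapsto e^{-\lambda y}$ has Lipschitz constant at most $3\lambda$ on $[-c_0,\infty)$. Thus
\begin{equation}\label{E:expD}
e^{-\lambda D}\le e^{-\lambda(\bar z-1)}+3\lambda c_0w\int(z-1)^2\,d\pi .
\end{equation}

\emph{Proof of \eqref{E:mgf1}.} Take $\pi=g_i$ and $z(\theta)=r_\theta(X)$. Then $\bar z$ equals $\rho=\Pi_{g_i}(X)/\Pi_\ph(X)$, and $U_i=\E\log\rho-D$. By \eqref{E:B}, $\E\rho^2\le B$ and $\E\int(z-1)^2d\pi\le2B$. We claim that, for all $\rho>0$,
\begin{equation}\label{E:scalar}
e^{-\lambda(\rho-1)}\le1-\lambda\log\rho+\lambda\rho^2e^{-1/(2\lambda)} .
\end{equation}
Write $u=\log\rho$ and recall that $\lambda\le1/2$.
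\begin{itemize}
\item If $u\le0$, put $y=1-\rho$. Then $e^{\lambda y}\le1+\lambda(y+y^2/2)\le1-\lambda u$.
\item If $0<u\le1/(2\lambda)$, then $\lambda(\rho-1)\ge\lambda u+\lambda^2u^2\ge-\log(1-\lambda u)$.
\item If $u>1/(2\lambda)$, the left side of \eqref{E:scalar} is at most 1, and $u\le\rho\le\rho^2e^{-1/(2\lambda)}$.
\end{itemize}
This proves the claim. By \eqref{E:expD} and \eqref{E:scalar},
\[
\E e^{-\lambda D}\le1-\lambda\E\log\rho+\lambda Be^{-1/(2\lambda)}+6\lambda c_0Bw .
\]
Using $1+y\le e^y$ gives \eqref{E:mgf1}.

\emph{Proof of \eqref{E:mgf2}.} Take $\pi=P$ and $z(x)=\int r_\theta(X)r_\theta(x)\,\ph(d\theta)$. Then $\Pi_{f_i}(x)/\Pi_\ph(x)=1+w\{z(x)-1\}$, so $U_i'=-D\le c_0$. Since $\int r_\theta(x)\,d\ph=1$,
\[
z(x)-1=\int\{r_\theta(X)-1\}\{r_\theta(x)-1\}\,d\ph .
\]
Let $\chi(x)=\int\{r_\theta(x)-1\}^2d\ph$, so that $\E\chi(X)\le B$. By Cauchy--Schwarz, $\{z(x)-1\}^2\le\chi(X)\chi(x)$, and hence $\E\int(z-1)^2dP\le B^2$.

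Put $G(\theta)=\E r_\theta(X)$ and $\Gamma=\int(G-1)^2d\ph\le B$. (This is the descent term of \cite{mt}.) The variable
\[
y=\bar z-1=\int\{r_\theta(X)-1\}\{G(\theta)-1\}\,d\ph
\]
satisfies $y\ge-1$, $\E y=\Gamma$ and $\E y^2\le B\Gamma$. Therefore
\[
\E e^{-\lambda y}\le1-\lambda\Gamma+\lambda^2B\Gamma\le1 .
\]
Now \eqref{E:expD} gives $\E e^{\lambda U_i'}\le1+3\lambda c_0B^2w$, which proves \eqref{E:mgf2}.

The bounds on the means follow from Jensen's inequality as $\lambda\downarrow0$. The bounds on the second moments follow from \eqref{E:D}, $\E\rho^2\le B$, $\E y^2\le B^2$ and $0\le R\le\frac12\log B$.
\end{proof}

Let $\kappa,x>0$, and let $c_i\ge0$ be nonrandom with $\kappa c_i\le\lambda_0$. Successive conditioning and Markov's inequality show that, with probability at least $1-e^{-x}$,
\begin{equation}\label{E:tail}
\sum_ic_iU_i\le C\sum_ic_iw_i+C\sum_ic_ie^{-1/(2\kappa c_i)}+\frac x\kappa .
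\end{equation}
Terms with $c_i=0$ are omitted. The same holds for $U_i'$ without the middle term.

\subsection{Proof of Theorem \ref{T:compact}(a)}

Fix $g$ with $K(g,f_0)<\infty$, and take $\tau=1$, so that $\beta_i\le v_i$. Write $t=W_n$. Given $\delta>0$, call $i$ heavy if $w_i\log i>\delta$, and light otherwise. Since $i>W_i$, for $t\ge4$ we have
\begin{equation}\label{E:light}
w_i\le\frac{2\delta}{\log t}\ \text{ if $i$ is light and }W_i\ge t/2,
\qquad v_i\le\frac2t\ \text{ if }W_i<t/2 .
\end{equation}

\emph{Step 1: the sum $Q_n=\sum_{i\le n}v_iw_i^2$ tends to zero.} The heavy terms contribute $o(1)$ by W2 and dominated convergence, because $v_i\le1$ and $v_i\to0$ as $n\to\infty$ for fixed $i$. The terms with $W_i<t/2$ contribute at most $2\sum_{i\le n}w_i^2/W_n$, which is $o(1)$ since $w_n\to0$. By \eqref{E:vsum} and \eqref{E:light}, the rest contribute at most $6\delta+o(1)$. As $\delta$ is arbitrary, $Q_n\to0$.

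\emph{Step 2: reduction to a grid.} Fix $\eps\in(0,1)$ and let $m_k=\min\{n:W_n\ge k\eps\}$. Then $k\eps\le W_{m_k}<k\eps+1$. Since $U_i'\le c_0$,
\begin{equation}\label{E:grid}
R(f_n)\le R(f_{m_k})+c_0\eps\qquad\text{for }m_k\le n<m_{k+1}.
\end{equation}
In Steps 3 and 4 we take $n=m_k$ and $\delta=\min\{\lambda_0\eps/4,\ \eps^2/(100C)\}$, and bound the two sums in Lemma~\ref{L:path}.

\emph{Step 3: light indices.} Let $c_i=v_iw_i$ for light $i$, and $c_i=0$ otherwise. Take $x=2\log t$ and $\kappa=x/\eps$. For large $k$, \eqref{E:light} gives $c_i\le2\delta/\log t$, and so $\kappa c_i\le\lambda_0$. Using $e^{-1/(2\lambda)}\le2\lambda$, \eqref{E:vsum} and \eqref{E:light},
\[
C\sum_ic_ie^{-1/(2\kappa c_i)}\le2C\kappa\sum_ic_i^2
\le2C\kappa\Bigl(\frac{18\delta}{\log t}+\frac2t\Bigr)=\frac{72C\delta}{\eps}+o(1).
\]
This is at most $\eps$ for large $k$. By \eqref{E:tail}, the light part of the first sum exceeds $CQ_n+2\eps$ with probability at most $t^{-2}\le(k\eps)^{-2}$. The same bound holds for the second sum, since $\beta_i\le v_i$. By Borel--Cantelli, a.s.\ both light parts are at most $CQ_n+2\eps$ for all large $k$.

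\emph{Step 4: heavy indices.} By Lemma~\ref{L:moment}, the heavy part of either sum is at most $CQ_n+M_k$, where $M_k$ is a sum of martingale differences with
\[
\E M_k^2\le C\sum_{i\le m_k,\ i\text{ heavy}}\frac{w_i^2}{\max(1,W_{m_k}-W_i)^2}.
\]
An interval of length one contains $W_{m_k}$ for at most $2/\eps+1$ values of $k$. Summing first over $k$, we find that $\sum_k\E M_k^2$ is at most a constant times $\sum_{i\text{ heavy}}w_i^2$, which is finite by W2. Hence $M_k\to0$ a.s.

Lemma~\ref{L:path} and \eqref{E:grid} now give
\[
\limsup_nR(f_n)\le R(g)+(4+c_0)\eps\qquad\text{a.s.}
\]
By Lemma~\ref{L:basic}(iv), we may let $\eps\to0$ and $R(g)\to0$ along sequences. \qed

\subsection{Proof of Theorems \ref{T:finite}(b) and \ref{T:compact}(b)}

Assume ND, and either N1 or MT. Only the necessity statements remain to be proved. We first find a linear functional of $f_n$ whose noise is nondegenerate.

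Choose $\theta_0$ in the support of $f$, and define
\[
\psi=\operatorname{sign}(q_{\theta_0}-1),\qquad a(\theta)=\E\{\psi(q_\theta-1)\}.
\]
Then $|a|\le2$ and $\int a\,df=0$. The function $a$ is continuous: this is trivial under N1, and follows from \eqref{E:B} by uniform integrability under MT. Since $\delta_{\theta_0}$ is not a minimizer, $a(\theta_0)=\E|q_{\theta_0}-1|>0$. Hence $\int a^2df>0$.

For $\ph$ with $\Pi_\ph(X)>0$ a.s., let $Z(\ph,x)=\int a(\theta)p(x|\theta)\,\ph(d\theta)/\Pi_\ph(x)$. Since $h(f)=0$, we have $\E Z(f,X)=0$. On the other hand,
\[
\E\{\psi Z(f,X)\}=\int a\,(a+\E\psi)\,df=\int a^2df>0 .
\]
So $Z(f,X)$ has positive variance. By bounded convergence, there are $\sigma>0$ and a neighborhood $O$ of $f$ on which $\operatorname{Var}Z(\ph,X)\ge\sigma^2$.

Let $u_n=\int a\,df_n=\E\{\psi(s_\ph-1)\}\big|_{\ph=f_n}$. By \eqref{E:newton},
\[
u_n-u_{n-1}=w_n(d_n+\xi_n),\qquad d_n=\int a\,dh(f_{n-1}),
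\]
where $\xi_n$ is $Z(f_{n-1},X_n)$ minus its conditional mean. Lemma~\ref{L:basic}(ii) gives
\[
|u_n|\le2R(f_n)^{1/2},\qquad|d_n|\le8R(f_{n-1})^{1/2}.
\]

\emph{Necessity of \textup{W1}.} Assume N2. Let $\tilde\xi_n=\xi_n$ if $f_{n-1}\in O$, and $\tilde\xi_n=Z(f,X_n)$ otherwise. These martingale differences are bounded by 4 and have conditional variance at least $\sigma^2$. Let $S_j=\sum_{i\in I_j}w_i\tilde\xi_i$. On the event $\{f_n\to f\}$ we have $\tilde\xi_n=\xi_n$ eventually, and so for large $j$,
\begin{equation}\label{E:SR}
|S_j|\le|u_{n_j}|+|u_{n_{j-1}}|+\sum_{i\in I_j}w_i|d_i|
\le20\max_{n_{j-1}\le i\le n_j}R(f_i)^{1/2}.
\end{equation}
Thus $S_j\to0$ on this event. If W1 fails, the event has probability zero by Theorem~\ref{T:noise}(b).

\emph{Necessity of $w_n\to0$.} Suppose $f_n\to f$ in probability. Then $\E u_n^2\to0$, while
\begin{equation}\label{E:jump}
\E(u_n-u_{n-1})^2\ge w_n^2\sigma^2\,\PP(f_{n-1}\in O).
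\end{equation}
Hence $w_n\to0$.

\emph{Necessity of \textup{N2}.} Suppose $f_n\to f$ in probability and $\sum w_n<\infty$. Since $\|f_n-f_{n-1}\|\le2w_n$, the sequence $f_n$ converges in total variation, and its limit is a.s.\ the nonrandom $f$. Regard all these measures as elements of $L^1(f_0)$. Taking conditional expectations,
\[
f-f_n=\sum_{i>n}w_i\,\E\{h(f_{i-1})|\F_n\}.
\]
By Lemma~\ref{L:basic}(ii), $e_n=\E\|f_n-f\|$ satisfies $e_n\le2\sum_{i>n}w_ie_{i-1}$. Choose $m$ with $\sum_{i>m}w_i\le1/4$. Then $\sup_{n\ge m}e_n\le\frac12\sup_{n\ge m}e_n$, so $f_n=f$ a.s.\ for all $n\ge m$. This contradicts \eqref{E:jump}.

The last assertion of Theorem~\ref{T:compact} follows from parts (a) and (b) and Proposition~\ref{P:weights}. \qed

\subsection{Proof of Theorem \ref{T:rate}}

By W3 and \cite{bgt}, $W_n\sim nw_n/(1-\gamma)$, $\sum_{i\le n}w_i^2=O(nw_n^2)$ and $nw_n^2/\log n\to\infty$. Also, for large $n$,
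\[
w_i\le2w_n\quad(n/2\le i\le n),\qquad T_i\ge nw_n/4\quad(i<n/2).
\]
Apply Lemma~\ref{L:path} with $\tau=\log n$ and a $g$ that attains $\alpha(W_n)$ to within $w_n$. For large $n$, $\beta_i=0$ when $i<n/2$, and for all $i\le n$,
\[
v_iw_i\le2w_n/\log n,\qquad\beta_iw_i\le2w_n .
\]
Further, by \eqref{E:vsum},
\[
\sum_iv_iw_i^2\le6w_n\log(1+n)+\frac4{nw_n}\sum_{i\le n}w_i^2,
\qquad\sum_i\beta_iw_i^2\le2w_n(\tau+1).
\]
Both bounds are $O(w_n\log n)$.

Use \eqref{E:tail} and its version for $U_i'$ with $\kappa=\lambda_0/(4w_n)$ and $x=2\log n$. For $c_i=v_iw_i$ we have $\kappa c_i\le1/(4\log n)$. So the middle term of \eqref{E:tail} is $O(n^{-2}\log n)$. It follows that, for a suitable $C'$ and all large $n$,
\[
\PP\{R(f_n)>\alpha(W_n)+C'w_n\log n\}\le2n^{-2}.
\]
Borel--Cantelli gives the first assertion. If $\alpha(t)=O(t^{-1}\log t)$, then $\alpha(W_n)=o(w_n\log n)$, and the upper limit in the theorem is finite.

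Under ND, $f_n\to f$ a.s.\ by Theorem~\ref{T:compact}(a). So \eqref{E:SR} holds a.s.\ for large $j$. Since $w_i\log i\sim w_{n_j}\log n_j$ uniformly for $n_{j-1}\le i\le n_j$, Theorem~\ref{T:noise}(c) shows that the upper limit is positive. \qed

\end{document}
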